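# Sharp Zoom-In and Smoothness Thresholds for Quantized Gradient Descent in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper determines how slowly the quantized gradient algorithm of Yoshida, Hayashi, and Takai may zoom in. The step-size and the zoom-in parameter decay with exponents $\delta_\alpha$ and $\delta_h$, where $0<\delta_h\le\delta_\alpha<1$. The local costs have bounded Lipschitz gradients, and their sum is bounded below. Without saturation, standard arguments show that the gradient of the sum tends to zero if $\delta_\alpha+2\delta_h>1$, or if the estimates are bounded and the sum is of class $C^{p-1,1}$ in dimension $p$. We prove that neither threshold can be lowered. For $\delta_\alpha+2\delta_h\le1$, $p\ge3$, $0<\beta<1$, and every sufficiently small gain, we construct a two-agent problem of class $C^{p-1,\beta}$ on which the estimates have noncritical limit points. The estimates are bounded and reach consensus, and three quantization levels suffice without saturation. If $\delta_h<\delta_\alpha$, the failure occurs on an open set of initial states.

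***key words:*** *distributed nonconvex optimization, quantized communication, zoom-in parameter, Sard's theorem*

## 1. Introduction

Agents that communicate over digital channels can exchange only finitely many symbols per iteration. A zoom-in encoder meets this constraint by quantizing the change of an estimate with a shrinking resolution. Yi and Hong used this technique for convex problems [1]. Xu et al. obtained linear convergence under the Polyak–Łojasiewicz condition [2]. Wang et al. recently derived nonconvex rates for a primal-dual method with saturating quantizers [3].

Yoshida, Hayashi, and Takai combined the encoder with distributed gradient descent for nonconvex costs [4]. For square-summable step-sizes and zoom-in parameters, they showed that the limit inferior of the gradient norm is zero in the absence of saturation. With Lipschitz Hessians, they obtained the full limit. This raises two questions: how much slower can the zoom be, and does the condition on the Hessians matter?

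With exact communication, the gradient tends to zero for every decay exponent of the step-size in $(0,1)$ [5]. Gradient methods with vanishing errors converge under summability conditions [6] or under conditions of Sard type [7], [8]. Whitney's function, which is nonconstant on a connected critical set [9], indicates that some such condition is needed. Indeed, Hurley exhibited a gradient flow with noncritical chain-recurrent points [10], and Ríos-Zertuche built pathological subgradient sequences on a Whitney-type set [11]. These are the closest examples that we know. In them, the errors or the subgradients are chosen freely. In the algorithm of [4], every error is fixed by a rounding rule, and the errors cancel in the average of the consensus terms. The earlier examples therefore do not decide whether this algorithm can fail.

The contribution of this paper is a counterexample that meets both sufficient conditions at their boundaries. Let the step-size and the zoom-in parameter have exponents $0<\delta_h\le\delta_\alpha$ with $\delta_\alpha+2\delta_h\le1$. For two agents with a small gain, $p\ge3$, and $\beta<1$, we construct $C^{p-1,\beta}$ costs on which the algorithm climbs a fixed height and falls back infinitely often. Consequently, the Hessian condition of [4] is redundant when $\delta_\alpha+2\delta_h>1$. For slower zooming and bounded unsaturated runs, it is redundant for $p\le2$, has exactly the required Hölder exponent for $p=3$, and is insufficient for $p\ge4$.

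The construction rests on the observation that the grids of the two encoders drift out of alignment. The misalignment blocks motion in one coordinate, like dry friction, and we choose the costs so that the reaction force is oblique to that coordinate. That oblique friction can supply work is known in plasticity [12]. We use it to carry the agents uphill alongside a Whitney set.

Section 2 states the problem and the algorithm. Section 3 gives the sufficient conditions and the counterexample. Section 4 evaluates the thresholds for the step-size used in [4], and Section 5 gives concluding remarks.

## 2. Problem Formulation

The $a$-th element of $x\in\mathbb R^p$ is $x_a$ or $[x]_a$, the $a$-th unit vector is $\mathbf e_a$, and $\mathbf 1$ is the all-one vector. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. A function is of class $C^{m,\beta}$ if its derivatives of order $m$ are $\beta$-Hölder continuous. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

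### 2.1 Nonconvex Optimization

A network of $n$ agents seeks to solve

$$\underset{w\in\mathbb R^p}{\text{minimize}}\quad F(w)=\sum_{i=1}^n f_i(w).\tag{1}$$

**Assumption 1:** Each $\nabla f_i$ is bounded and Lipschitz continuous, and $F$ is bounded below.

**Assumption 2:** The communication graph is undirected and connected. The matrix $[a_{ij}]$ is symmetric and stochastic, and it is positive exactly on the edges and the diagonal.

### 2.2 Distributed Quantized Algorithm

Let $Q$ round each element to a nearest point of $\{-K,\dots,K\}$, where $K\ge1$ and ties follow a fixed rule. With $w_i^Q[-1]=0$ and a gain $d\in(0,1]$, the algorithm of [4] is

$$y_i[k]=Q\!\left(\frac{w_i[k]-w_i^Q[k-1]}{h_k}\right),\qquad w_i^Q[k]=w_i^Q[k-1]+h_ky_i[k],\tag{2}$$

$$w_i[k+1]=w_i[k]-d\sum_{j=1}^na_{ij}\bigl(w_i^Q[k]-w_j^Q[k]\bigr)-\alpha_k\nabla f_i(w_i[k]).\tag{3}$$

**Assumption 3:** $\alpha_k=A(k+1)^{-\delta_\alpha}$ and $h_k=H(k+1)^{-\delta_h}$, where $A,H>0$ and $0<\delta_h\le\delta_\alpha<1$.

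Define $e_i[k]$ by $w_i^Q[k]=w_i[k]+h_ke_i[k]$. A run is *unsaturated* if $\|e_i[k]\|_\infty\le1/2$ for all $i$ and $k$. We write $x[k]=\frac1n\sum_iw_i[k]$ for the average and call $t_k=\sum_{j<k}\alpha_j$ the *time* at iteration $k$.

## 3. Convergence Analysis

### 3.1 Sufficient Conditions

We begin with what the known arguments [6]–[8] give. We use Bates's form of Sard's theorem [13]: the critical values of a $C^{p-1,1}$ function on $\mathbb R^p$, $p\ge2$, form a null set. For $p=1$, the same is true of every $C^1$ function.

**Theorem 1:** Under Assumptions 1–3, every unsaturated run satisfies $\|w_i[k]-x[k]\|=O(h_k)$ and $\liminf_k\|\nabla F(x[k])\|=0$. Moreover, $F(x[k])$ converges and $\nabla F(x[k])\to0$ if either

(a) $\delta_\alpha+2\delta_h>1$, or

(b) the run is bounded and $F$ is of class $C^{p-1,1}$.

**Proof:** Equation (3) is a linear consensus iteration with an input of size $O(h_k)$. The linear part contracts the disagreement and $h_{k+1}/h_k\to1$, so the disagreement is $O(h_k)$. Averaging (3) gives $x[k+1]=x[k]-\frac{\alpha_k}{n}(\nabla F(x[k])+O(h_k))$. By smoothness, for large $k$,

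$$F(x[k+1])\le F(x[k])-\frac{\alpha_k}{2n}\bigl(\|\nabla F(x[k])\|^2-Ch_k^2\bigr).\tag{4}$$

Since $F$ is bounded below and $\sum\alpha_k=\infty$, the limit inferior is zero.

In case (a), $\sum\alpha_kh_k^2<\infty$, so $F(x[k])$ converges. In case (b), let $c$ be a regular value. On a ball containing the run, $\|\nabla F\|$ is bounded away from zero where $F$ is close to $c$. The increments of $F(x[k])$ vanish, so (4) allows only finitely many upcrossings of $c$. Regular values are dense, and hence $F(x[k])$ converges.

Finally, $\nabla F(x[k])$ changes by $O(\alpha_k)$ per iteration. If its norm exceeded $2c'>0$ infinitely often, it would each time exceed $c'$ for a fixed length of time. By (4), $F(x[k])$ would drop by a fixed amount infinitely often, contradicting its convergence. □

**Remark 1:** With exact communication, neither (a) nor (b) is needed, by the argument of [5]. The disagreement is then $O(\alpha_k)$, and (3) is a gradient step for $\sum_if_i(w_i)+\frac d{4\alpha_k}\sum_{i,j}a_{ij}\|w_i-w_j\|^2$. Along the run, this function equals $F(x[k])+O(\alpha_k)$. For large $k$ the step does not increase it, and updating $\alpha_k$ adds $O(\alpha_k-\alpha_{k+1})$. Thus $F(x[k])$ converges, and the last paragraph of the proof applies.

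### 3.2 Friction Generated by the Quantizer

For the rest of Section 3, let $n=2$, $a_{ij}=1/2$, $p\ge3$, and $\delta_\alpha+2\delta_h\le1$. Define

$$I(T)=\{k:T\le t_k\le6T\},\qquad h(T)=\min_{k\in I(T)}h_k.$$

The sequence $h_k$ is asymptotically proportional to $t_k^{-\delta_h/(1-\delta_\alpha)}$, and $\delta_h/(1-\delta_\alpha)\le1/2$. Hence, for large $T$,

$$h(T)\le h_k\le3h(T)\quad(k\in I(T)),\qquad Th(T)^2\ge c>0.\tag{5}$$

The algorithm commutes with translations, so we may take $w_1^Q[-1]=w_2^Q[-1]=x^\circ$ for any point $x^\circ$. For a small $\eta>0$, put $k_*=\lceil1/(\eta d)\rceil$ and $G=(1-2\eta)h_{k_*}/t_{k_*}$. A run is *admissible* if $\|w_i[0]-x^\circ\|_\infty\le\eta h_{k_*}/2$ and, on all of $\mathbb R^p$,

$$\|\nabla f_1+\tfrac G2\mathbf e_3\|_\infty\le\tfrac{\eta G}2,\qquad\|\nabla f_2-\tfrac G2\mathbf e_3\|_\infty\le\tfrac{\eta G}2.\tag{6}$$

Let $u[k]=w_1[k]-w_2[k]$, and set

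$$U_k=\frac{u_3[k]}{h_k},\qquad q_k=\frac{[w_1^Q[k]-w_2^Q[k]]_3}{h_k},\qquad N_i[k]=\sum_{j\le k}[y_i[j]]_3.$$

The *phase* $\theta_k=q_k-N_1[k]+N_2[k]$ measures the misalignment of the two encoder grids. Given $\mu>0$, we call $T$ *good* if, for some integer $m$, we have $\theta_k-m\in[20\mu,1-20\mu]$ throughout $I(T)$.

Our first lemma shows that misalignment does occur.

**Lemma 1:** There are $\eta,\mu\in(0,1/80]$, depending only on $\delta_h$ and $\delta_\alpha$, such that every admissible run with $d\le\mu$ has the following properties.

(a) It is unsaturated and uses only the symbols $-1,0,1$. Also, $\|u[k]\|_\infty\le2h_k$ and $\|x[k+1]-x[k]\|_\infty\le h_k$.

(b) $|U_{k+1}-U_k+dq_k|\le10\mu d$ for all large $k$.

(c) If $\delta_h<\delta_\alpha$, all large $T$ are good.

(d) If $\delta_h=\delta_\alpha$, there are arbitrarily large $T$ that are good for this run and for every admissible run with the same phase at $\min I(T)$.

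The thresholds in (b) and (c) do not depend on the run.

**Proof:** For $k\le k_*$, induction shows that only zeros are sent, because

$$\|w_i[k]-x^\circ\|_\infty\le\tfrac12\bigl(\eta h_{k_*}+(1+\eta)Gt_{k_*}\bigr)<h_{k_*}/2.$$

For $k\ge k_*$, we have $\alpha_kG/h_k\le1/k_*\le\eta d$ and $h_k/h_{k+1}\le1+\eta d$. Moreover,

$$u[k+1]=(1-d)u[k]-dh_k(e_1[k]-e_2[k])-\alpha_k\bigl(\nabla f_1(w_1[k])-\nabla f_2(w_2[k])\bigr).\tag{7}$$

Suppose that $\|e_i[k]\|_\infty\le1/2$ and $\|u[k]\|_\infty\le(1+4\eta)h_k$. Then (7) gives

$$\|u[k+1]\|_\infty/h_{k+1}\le(1+\eta d)(1+4\eta-2\eta d)\le1+4\eta,$$

and the next encoder input has maximum norm at most $(1+\eta d)(\frac12+\frac32d+\eta d)<1$. Each element of the average moves by at most $\alpha_kG\le h_k$ for every $k$. This proves (a).

Put $\omega_k=1/h_{k+1}-1/h_k$ and $S_k=d\sum_{j<k}h_jq_j$. By (2), $\theta_0=0$ and $\theta_{k+1}=\theta_k+\omega_kh_kq_k$. Summation by parts gives

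$$\theta_k=\frac{S_k\omega_{k-1}}d+\sum_{j=1}^{k-1}\frac{S_j(\omega_{j-1}-\omega_j)}d.\tag{8}$$

We have $S_k=0$ for $k\le k_*$. In general, (3) gives

$$S_k=u_3[0]-u_3[k]-\sum_{j<k}\alpha_j[\nabla f_1(w_1[j])-\nabla f_2(w_2[j])]_3.$$

Hence, for $k>k_*$,

$$(1-3\eta)\,t_k/t_{k_*}-1-5\eta\le S_k/h_{k_*}\le3t_k/t_{k_*}.$$

In particular, $S_k\ge-8\eta h_{k_*}$ always, and $S_k\ge h_{k_*}t_k/(2t_{k_*})$ once $t_k\ge3t_{k_*}$.

In the following estimates, the constants depend only on the exponents. Let $\Delta=\delta_\alpha-\delta_h$. We have

$$t_k\asymp Ak^{1-\delta_\alpha},\quad\omega_{k-1}\asymp\frac1{kh_k},\quad\omega_{k-1}-\omega_k\asymp\frac1{k^2h_k},\quad\frac1{dk_*}\asymp\eta.$$

Therefore the first term of (8) is $O(\eta(k_*/k)^\Delta)$. For $j>k_*$, the $j$-th summand is $O(\eta j^{-1}(k_*/j)^\Delta)$, and it is positive and of exactly this order for $j\ge Ck_*$. The negative summands have total size at most $8\eta h_{k_*}\omega_{k_*}/d=O(\eta^2)$.

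If $\Delta>0$ and $\eta$ is small, it follows that $c\eta\le\theta_k\le1/2$ for all large $k$, uniformly over the runs. Taking $\mu=\min\{c\eta/20,1/80\}$ proves (c).

If $\Delta=0$, then $\theta_k\to\infty$ with increments $O(1/k)$. In every admissible run, the oscillation of $\theta_k$ on $I(T)$ is $O(\eta)$, and thus at most $1/8$ for small $\eta$. Take $\mu=1/80$ and $T=t_k$, where $\theta_k$ is within $1/8$ of $\frac12+\mathbb Z$. This proves (d).

Finally, the left side of (b) is at most $2\alpha_kG/h_k+O(1/k)$. The first term vanishes in the limit if $\Delta>0$, and it is at most $2\eta d\le2\mu d$ if $\Delta=0$. □

Fix these $\eta$ and $\mu$, and let $d\le\mu$. Put $v=\mathbf e_3+\mu\mathbf e_1$, and let $\psi$ be a smooth compactly supported function equal to $(v^\top x)^2$ on $[-8,8]^p$. For a constant $\kappa>0$ and a function $\Phi$ to be chosen, we use the costs

$$f_1=\Phi-\tfrac G2x_3+\kappa\psi,\qquad f_2=\Phi+\tfrac G2x_3-\kappa\psi.\tag{9}$$

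Then $F=2\Phi$. While both agents lie in $[-8,8]^p$,

$$x[k+1]=x[k]-\alpha_k\bigl(g[k]+\kappa(v^\top u[k])v\bigr),\qquad g[k]=\tfrac12\sum_{i=1}^2\nabla\Phi(w_i[k]).\tag{10}$$

In an admissible run, $\|(v^\top u[k])v\|\le2.1h_k$. We now show that this term blocks the third coordinate against small forces.

**Lemma 2:** Consider an admissible run, and let $T$ be good and larger than a threshold independent of $\Phi$. Let $k'\le k''$ lie in $I(T)$, and suppose that (10) holds for $k'\le k<k''$.

(a) If $g_3[k]\ge-2\mu\kappa h_k$ for these $k$, then $x_3[k'']-x_3[k']\le9h(T)$.

(b) If $g_3[k]\le2\mu\kappa h_k$ for these $k$, then $x_3[k'']-x_3[k']\ge-9h(T)$.

**Proof:** After adding an integer to $N_1$, we may assume that $\theta_k\in[20\mu,1-20\mu]$. Put $\zeta_i=N_i-[e_i]_3$ and $\zeta=(\zeta_1+\zeta_2)/2$. Then $N_i$ is a nearest integer to $\zeta_i$, and

$$q=N_1-N_2+\theta,\qquad U=\zeta_1-\zeta_2+\theta.$$

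From (2), $h_{k+1}(\zeta_i[k+1]-\zeta_i[k])$ is the third element of $w_i[k+1]-w_i[k]-(h_k-h_{k+1})e_i[k]$. Since $\delta_\alpha<1$,

$$\bigl|h_{k+1}(\zeta[k+1]-\zeta[k])-(x_3[k+1]-x_3[k])\bigr|\le\tfrac12(h_k-h_{k+1})=o(\alpha_kh_k).\tag{11}$$

Also, $|q_k|\le3$ and Lemma 1(b) give $|U_{k+1}-U_k|\le5\mu$.

For (a), consider the zone $|\zeta-m-\frac12|\le\mu$, where $m\in\mathbb Z$. If $\zeta$ is in this zone and $U\le10\mu$, then $\zeta_1-\zeta_2\le-10\mu$, so $\zeta_1<m+\frac12<\zeta_2$. Hence $q\le\theta-1\le-20\mu$, and $U$ increases by at least $10\mu d$. After $\lceil1/(\mu d)\rceil$ consecutive iterations in the zone, we therefore have $U\ge5\mu$ until the zone is left. During that period $v^\top u\ge3\mu h_k$, so $x_3$ decreases by at least $\mu\kappa\alpha_kh_k$ per iteration. By (11), $\zeta$ decreases as well.

In any one iteration, $\zeta$ increases by at most $O(\alpha_k)$, by (10), (11), and the hypothesis. For large $T$, it thus cannot cross a zone from below. Consequently, $\zeta[k]\le\zeta[k']+2$ for $k'\le k\le k''$. Summing (11) by parts with the decreasing weights $h_{k+1}$ gives $x_3[k'']-x_3[k']\le\frac52h_{k'}\le9h(T)$.

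For (b), use the zones $|\zeta-m|\le\mu$. There $U\ge-10\mu$ implies $\zeta_1>m-\frac12$ and $\zeta_2<m+\frac12$, and hence $q\ge20\mu$. The rest is the same with the signs reversed. □

Lemma 2 is the source of uphill motion. Suppose that $\nabla\Phi=\kappa h(T)(\frac12\mu^2\mathbf e_1+\mu\mathbf e_3)$. Then $x_3$ is blocked. The form $x_1-\mu x_3$ vanishes on $v$, so by (10) it grows at the rate $\frac12\mu^2\kappa h(T)$. Thus $x_1$ increases although $\partial_1\Phi>0$.

### 3.3 A Whitney Loop

This force is only of order $h(T)$, so we need a long and nearly flat ascent inside a bounded set. The following lemma adapts the constructions of Whitney [9] and Norton [14]. Its part (d) leaves room for infinitely many separate ascents.

Let $\mathcal G_\rho$ be the cubic grid with vertex set $\rho(\frac12+\mathbb Z)^p$, and let

$$D=\{x:-5.5\le x_2\le-0.5,\ |x_a|\le1/4\text{ for }a\ne2\}.$$

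For $W\subset[0,1]^p$, let $\mathcal W$ be the union of $W$ and the polygonal line through $\mathbf e_1$, $\mathbf e_1-6\mathbf e_2$, $-6\mathbf e_2$, and $0$. Let $\mathcal W'$ be $\mathcal W$ without the open segment from $-5\mathbf e_2$ to $-\mathbf e_2$.

**Lemma 3:** For $\beta\in(0,1)$, there are $s\in(p-1+\beta,p)$, an odd integer $b>1$, a constant $c_0\in(0,1/2)$, a compact connected set $W\subset[0,1]^p$ containing $0$ and $\mathbf e_1$, and a compactly supported $\Psi\in C^{p-1,\beta}$ such that the following hold for $\rho\in\{b^{-1},b^{-2},\dots\}$.

(a) On $D$, $\Psi$ is a smooth nonincreasing function of $x_2$ alone. It equals $1$ for $x_2\le-4$ and $0$ for $x_2\ge-3.5$.

(b) $\|\nabla\Psi(x)\|\le C\operatorname{dist}(x,\mathcal W')^{s-1}$.

(c) $\mathcal W'$ meets at most $C\rho^{-s}$ closed cells of $\mathcal G_\rho$.

(d) Every edge of $\mathcal G_\rho$ is at distance at least $c_0\rho$ from $\mathcal W$.

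**Proof:** Take an even $m$, and put $b=2m+1$, $N=m^p$, and $s=\log N/\log b$. For large $m$, we have $p-1+\beta<s<p$. Let $\Sigma_1,\dots,\Sigma_N$ be the maps $x\mapsto(x+z)/b$ with $z\in\{1,3,\dots,2m-1\}^p$. They send the unit cube to disjoint subcubes of its interior.

Since $p\ge3$, we can choose pairwise disjoint axis-parallel polygonal arcs $J_0,\dots,J_N$ in the unit cube that meet the subcubes only at their endpoints, as follows. The arc $J_0$ joins $0$ to $\Sigma_1(0)$, the arc $J_i$ joins $\Sigma_i(\mathbf e_1)$ to $\Sigma_{i+1}(0)$ for $0<i<N$, and $J_N$ joins $\Sigma_N(\mathbf e_1)$ to $\mathbf e_1$. We take all vertices in $b^{-q}\mathbb Z^p$ for some $q\ge1$, and put $J=\bigcup J_i$.

Iterating $Y\mapsto J\cup\bigcup_i\Sigma_i(Y)$ from the unit cube gives a decreasing sequence of compact connected sets. Let $W$ be their intersection. It consists of the Cantor set $\mathcal C$ generated by the $\Sigma_i$ and the images of $J$ under their finite compositions. Define $\Psi:W\to[0,1]$ by

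$$\Psi=i/N\ \text{ on }J_i,\qquad\Psi(\Sigma_ix)=(i-1+\Psi(x))/N.$$

These rules agree at the endpoints of the arcs. The function is locally constant on $W\setminus\mathcal C$, which contains the compact set $J$. We claim that

$$|\Psi(x)-\Psi(x')|\le C\|x-x'\|^s\qquad(x,x'\in W).\tag{12}$$

If $x\ne x'$ lie in the same $\Sigma_i(W)$, applying $\Sigma_i^{-1}$ multiplies both sides by $N=b^s$. After finitely many such steps, either the points lie in different subcubes or one of them lies in $J$. They then have the same value or are a fixed positive distance apart. This proves (12).

Define $\Psi$ on $D$ as in (a), and extend it by the constants $1$ and $0$ along the two remaining parts of the polygonal line. Prescribe its actual derivatives on $D$ and zero derivatives on $\mathcal W\setminus D$, up to order $p-1$.

Whitney's extension theorem [15, Ch. VI] states that such data on a compact set extend to a $C^{p-1,s-p+1}$ function if the Taylor remainder of each derivative of order $j\le p-1$ is $O(\|x-x'\|^{s-j})$. Near $\mathcal C$, this follows from (12). Near every other point, the data are those of a smooth function. By compactness, the theorem applies. Multiplying the extension by a cutoff gives $\Psi$, and Taylor's formula gives (b).

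For $\rho=b^{-j}$, the set $W$ is covered by $N^j$ cubes of side $\rho$ and, for each $i<j$, by $N^i$ copies of $J$ at scale $b^{-i}$. These meet $O(\sum_{i\le j}N^ib^{j-i})=O(\rho^{-s})$ cells. The polygonal line meets $O(1/\rho)$ cells. This proves (c).

For (d), let $E$ be the set of reals whose fractional part has a base-$b$ expansion of one of two kinds: odd digits only, or finitely many odd digits followed by $q$ arbitrary digits and then zeros. Every point of $\mathcal W$ has at least $p-1$ coordinates in $E$, and $bE\subset E$. All digits of $1/2$ equal $m$, which is even and nonzero. Hence $E$ is at distance at least $c_0=b^{-q-1}/2$ from $\frac12+\mathbb Z$, and therefore at least $c_0\rho$ from $\rho(\frac12+\mathbb Z)$. A point of a grid edge has at least $p-1$ coordinates in the latter set. Since $2(p-1)>p$, the two sets of coordinates share an index. □

### 3.4 Transport Along a Grid Path

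We next build a small potential that carries the agents along a path of any length.

Let $\Pi$ be a self-avoiding path in $\mathcal G_\rho$ from $P$ through $P'$ to $P''$. The part from $P$ to $P'$ has $M$ edges, the first and last of which point in the direction $\mathbf e_2$. The part from $P'$ to $P''$, called the *channel*, is a segment in the direction $\mathbf e_2$.

Fix an integer $\ell\ge1000$ so large that every self-avoiding path in a grid of mesh $\ell$ can be rounded into a curve of curvature at most $1/5$ whose normal discs of radius $3$ are disjoint. The rounding uses one fixed smooth arc, which shortens the path and lies within $\ell/4$ of the corner. Let $\Lambda\ge10^5\ell/\mu^2$ be a multiple of $\ell$, and let $R\ge2(\Lambda+\ell)/c_0$ be an odd multiple of $\ell$. We measure lengths in units of $r=\rho/R$ and write $X=x/r$.

**The curve.** Divide each edge between $P$ and $P'$ that is not parallel to $\mathbf e_1$ into pieces of length $\ell$. Replace every even-numbered piece by a detour that moves by $\Lambda\mathbf e_1$, follows the translated piece, and returns. The detours of different edges lie in different two-dimensional faces of the grid, so the path remains self-avoiding. Round its corners to obtain a unit-speed curve $\Gamma(\sigma)$ that starts at $\sigma=0$.

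Delete a length $\ell/2$ from both ends of each long side of a detour and of each edge parallel to $\mathbf e_1$. We call the remaining segments *lifts*. The stretches of $\Gamma$ outside the lifts, up to $P'$, have lengths between $\ell/2$ and $3\ell$.

The *tube* is the union of the closed normal discs of radius $2$. In the original units, it lies within $c_0\rho/2$ of $\Pi$. In the tube, write $X=\Gamma(\sigma)+\nu$ with $\nu\perp\Gamma'(\sigma)$. Then

$$\nabla\tfrac12\|\nu\|^2=\nu,\qquad\nabla\sigma=\Gamma'/(1-\nu^\top\Gamma''),$$

and these two vectors are orthogonal.

**The potential.** Let $\xi$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define

$$\hat\phi(X)=\xi(\|\nu\|)\Bigl(V(\sigma)+\tfrac12\lambda(\sigma)\|\nu\|^2+\tau(\sigma)\nu_3\Bigr)\tag{13}$$

in the tube, and $\hat\phi=0$ outside. The smooth profiles satisfy $V'=-1000$, $\lambda=100$, and $\tau=0$, with three exceptions. All transitions of $\lambda$ and $\tau$ are monotone, with $|\lambda'|\le200$ and $|\tau'|\le1$.

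- *Entrance.* The profiles vanish for $\sigma\le0$. The slope $V'$ falls from $0$ to $-1000$ on $[0,1]$, and $\lambda$ rises from $0$ to $100$ on $[2,3]$.
- *A lift in the direction $\varsigma\mathbf e_1$, $\varsigma=\pm1$.* The pair $(\lambda,\tau)$ changes to $(0,\varsigma\mu)$ over the first unit and changes back over the last unit. The part in between is the *core*. We keep $V'=-1000$ on the first two and last two units, and require only $V'\le\mu^2/2$ elsewhere.
- *Channel.* The slope $V'$ rises to $0$ between two and three units after $P'$, and $V=0$ afterwards. The profile $\lambda$ falls to $0$ over the last unit before $P''$.

On each stretch outside the lifts, $V$ loses at most $4000\ell$. By the choice of $\Lambda$, a lift can raise $V$ by any amount up to $10^4\ell$. We use this to make $V=0$ at the end of every lift except the last, and we use the last lift to obtain $V=0$ in the channel. The profiles and their derivatives can thus be bounded independently of $\Pi$ and $\rho$. Hence $\phi(x)=r\hat\phi(x/r)$ is smooth, and its derivatives of order $j$ satisfy

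$$\|\nabla^j\phi\|\le Cr^{1-j}\qquad(0\le j\le p).\tag{14}$$

**Lemma 4:** Let $c_1=\mu^2/(100R)$. There is a constant $C_1$, independent of $\Pi$, $\rho$, and $\kappa$, with the following property. Consider an admissible run for (9), and suppose that the tube lies in $[-8,8]^p$. Let $T$ be good and large, and let $h(T)/r$ be small, with thresholds independent of $\Pi$ and $\Phi$. Assume that

$$\frac{C_1M\rho}{\kappa h(T)}\le T,\qquad\|\nabla\Phi-\kappa h(T)\nabla\phi\|\le c_1\kappa h(T),\tag{15}$$

where the second inequality holds on the tube up to three units after $P'$. Suppose that the average has $\sigma\in[1,2]$ and $\|\nu\|\le1/4$ at a time in $[T,4T]$. Then, by time $5T$, it arrives between one and two units after $P'$, keeping $\|\nu\|\le1/2$ on the way.

**Proof:** Here $o(1)$ refers to large $T$ and small $h(T)/r$. While the average has $\|\nu\|\le1/2$, both agents lie in the tube at scaled distance $o(1)$ from it. By (5), (10), and (15),

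$$X[k+1]=X[k]+\varepsilon_k\bigl(-\nabla\hat\phi(X[k])+B_kv+\delta_k\bigr),\tag{16}$$

where $\varepsilon_k=\alpha_k\kappa h(T)/r=o(1)$, $B_k=-v^\top u[k]/h(T)$, $\|B_kv\|\le7$, and $\|\delta_k\|\le2c_1$. We measure rates in the scaled time $\sum\varepsilon_k$. The derivatives of $\sigma$ and $\nu$ are bounded, so the chain rule gives these rates up to $o(1)$.

Outside the cores, (13), (16), and $5/6\le\|\nabla\sigma\|\le5/4$ show that $\sigma$ increases at a rate between $500$ and $2000$. Whenever $\|\nu\|\ge1/8$, the rate of $\|\nu\|$ is at most $10-\lambda\|\nu\|$. One unit of length therefore adds at most $1/50+o(1)$ to $\|\nu\|$. Where $\lambda=100$, the norm $\|\nu\|$ falls at a rate of at least $15$ as long as it exceeds $1/4$. Each lift is preceded by such a stretch of scaled duration at least $1/5$. Thus each lift is entered with $\|\nu\|\le1/4+o(1)$.

On a core, $\nabla\hat\phi=\varsigma(V'\mathbf e_1+\mu\mathbf e_3)$. Hence $|g_3[k]|\le(\mu+2c_1)\kappa h(T)\le2\mu\kappa h_k$. By Lemma 2, $X_3$ changes by at most $9h(T)/r=o(1)$ during the whole stay in the core. The form $\varsigma(X_1-\mu X_3)$ vanishes on $v$, so it increases at a rate of at least

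$$-V'+\mu^2-4c_1\ge\mu^2/4.$$

The core cannot be left backwards, since $V'=-1000$ on its first unit. It is therefore crossed within the scaled time $5R/\mu^2$. The normal coordinates other than $X_3$ are driven only by $\delta_k$, and together they move by at most $10c_1R/\mu^2=1/10$.

Throughout a lift, we obtain $\|\nu\|\le\frac14+\frac2{50}+\frac1{10}+o(1)<\frac12$, so the argument continues to the next lift. Each edge of $\Pi$ takes a bounded scaled time. The total time is thus at most $C_1M\rho/(\kappa h(T))\le T$, and all iterations used lie in $I(T)$. □

### 3.5 Nonconvergence

We can now show that both conditions of Theorem 1 are sharp.

**Theorem 2:** Suppose that Assumption 3 holds and $\delta_\alpha+2\delta_h\le1$. There is $d_0>0$, depending only on $\delta_h$ and $\delta_\alpha$, with the following property. For all $d\in(0,d_0]$, $A,H>0$, $p\ge3$, and $\beta\in(0,1)$, there are $f_1,f_2\in C^{p-1,\beta}$ satisfying Assumption 1 such that, for $a_{ij}=1/2$, $w_1[0]=w_2[0]=0$, and every $K\ge1$:

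(a) the run is bounded and unsaturated, uses only the symbols $-1,0,1$, and reaches consensus;

(b) $F(x[k])$ does not converge, and $\limsup_k\|\nabla F(x[k])\|>0$.

If $\delta_h<\delta_\alpha$, the same costs give (a) and (b) for all $(w_1[0],w_2[0])$ in a neighborhood of the origin.

**Proof:** Take $d_0=\mu$. We use the costs (9) with

$$\Phi=\gamma\Psi+\sum_{j\ge0}\Bigl(\kappa H_j\phi_j+\frac{\chi_j}{T_{j+1}}\Bigr),\tag{17}$$

where $T_0=0$, $H_0=H$, and $H_j=h(T_j)$ for $j\ge1$. For $j\ge1$, the potential $\phi_j$ carries the agents alongside $\mathcal W'$, from $\Psi=0$ up to $\Psi=1$. The term $\chi_j/T_{j+1}$ then moves them slowly through the $j$-th channel, where they descend again and wait for the next stage.

*Step 1: Paths.* Stage $j$ uses a mesh $\rho_j$, which is a negative power of $b$, and $r_j=\rho_j/R$. Let $\mathcal L_j$ be the grid line $\{x_a=\rho_j/2\text{ for }a\ne2\}$. Let $P_j'$ be its vertex with $x_2=-4.5$. Let $P_j$ be a vertex on it whose second coordinate $z_j$ is nearest to $-2+2^{-j-1}$. The $j$-th channel runs from $P_j'$ to $P_j$.

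Fix $\rho_0\le1/(100p)$. The path $\Pi_0$ consists of its channel and the preceding edge of $\mathcal L_0$. We place the initial point at $x^\circ=P_0'+\frac32r_0\mathbf e_2$; a final translation moves it to the origin.

Since $b$ is odd, $P_{j-1}$ is also a vertex of every finer grid. For $j\ge1$, the path $\Pi_j$ is obtained by erasing loops from the following walk.

1. From $P_{j-1}$, take one edge in the direction $\mathbf e_2$, and then lower the other coordinates one at a time to $\rho_j/2$. We call this part the *transfer*.
2. Follow $\mathcal L_j$ to $-\mathbf e_2+\frac{\rho_j}2\mathbf 1$.
3. Go to $-5\mathbf e_2+\frac{\rho_j}2\mathbf 1$ along edges of cells that meet $\mathcal W'$. This is possible because $\mathcal W'$ is connected.
4. Follow $\mathcal L_j$ to $P_j$.

By Lemma 3(c), $\Pi_j$ has at most $C\rho_j^{-s}$ edges. Let $\phi_j$ be its potential from Section 3.4.

Let $\chi_j$ be smooth and supported in the cylinder of radius $2r_j$ around $\mathcal L_j$ with $-4.5\le x_2\le z_j+2r_j$. Within radius $r_j$, let it depend only on $x_2$, with slope $-1$ for $-4.5+r_j/2\le x_2\le z_j+r_j$. Let $\mathcal T_j$ be the union of this cylinder and the tube of $\phi_j$.

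We will ensure that $\rho_j\le c_0\rho_{j-1}/(10\sqrt p)$. By Lemma 3(d), $\mathcal T_j$ is at distance at least $c_0\rho_j/2$ from $\mathcal W$. Apart from the transfer, it lies within $2\sqrt p\rho_j$ of $\mathcal W$. The tube around the transfer lies within $2\sqrt p\rho_{j-1}$ of $\mathcal W$, in the slab $z_{j-1}\le x_2\le z_{j-1}+2\rho_j$. For $j\ge2$, this slab ends before $z_{j-2}$, where $\Pi_{j-1}$ begins. Consequently, $\mathcal T_j$ misses $\mathcal T_i$ for $i\le j-2$, and it meets $\mathcal T_{j-1}$ only in the part $x_2\ge z_{j-1}$ of the cylinder of $\chi_{j-1}$. All these sets lie in $[-8,8]^p$.

*Step 2: Parameters.* Replacing $f_i$ by $c^2f_i(\cdot/c)$ and $H$ by $cH$ multiplies the run by $c$. We may therefore assume that $\sqrt pH\le r_0/4$. Choose $\kappa$ so small that $100A\kappa H/r_0\le1$ and $\kappa(\|\nabla\psi\|+H\|\nabla\phi_0\|)\le\eta G/8$ everywhere.

By Lemma 3(b), $\|\nabla\Psi\|\le C_2\rho^{s-1}$ within $2\sqrt p\rho$ of $\mathcal W'$. Given a large $T_j$, let $\rho_j$ be the largest power of $b$ such that

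$$C_2\gamma\rho_j^{s-1}\le c_1\kappa H_j/2.$$

Then $\rho_j^{s-1}\asymp\kappa H_j/\gamma$, and the travel time in (15) is at most

$$\frac{C\rho_j^{1-s}}{\kappa H_j}\le\frac{C'\gamma}{\kappa^2H_j^2}.$$

By (5), we can fix $\gamma>0$, independently of $j$, so that this is at most $T_j$. This is the essential use of $\delta_\alpha+2\delta_h\le1$. We also require $\gamma\|\nabla\Psi\|\le\eta G/8$.

As $T_j\to\infty$ with the earlier stages fixed, we have $\rho_j\to0$, $H_j/r_j=O(\rho_j^{s-2})\to0$, and $1/T_j=o(H_j)$. By (14) and interpolation,

$$\|\kappa H_j\phi_j\|_{C^{p-1,\beta}}=O\bigl(\rho_j^{s-(p-1+\beta)}\bigr)\to0.$$

We choose $T_1,T_2,\dots$ successively, each so large that the following hold.

- $\rho_j\le c_0\rho_{j-1}/(10\sqrt p)$ and $\|\nabla\chi_{j-1}\|/T_j\le c_1\kappa H_j/4$.
- The $C^{p-1,\beta}$ norm and the gradient of $\kappa H_j\phi_j+\chi_{j-1}/T_j$ are at most $2^{-j}\eta G/4$.
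- The size conditions of Lemmas 1, 2, and 4 and of Step 3 are met. They involve only the earlier stages.

The series (17) then converges in $C^{p-1,\beta}$ and has compact support. Assumption 1 and (6) hold.

On the part of the tube of $\phi_j$ required in (15), the only other terms of (17) with a nonzero gradient are those of $\Psi$, $\chi_{j-1}$, and $\chi_j$. Each point of that part lies within $2\sqrt p\rho_j$ of $\mathcal W'$ or in a portion of $D$ where $\Psi$ is constant. Since $H_{j+1}\le H_j$, (15) holds at every stage $j\ge1$.

For now, assume that all $T_j$ with $j\ge1$ are good. We return to this in Step 4.

*Step 3: The run.* We prove the following statement by induction.

$(\mathrm A_j)$ At some iteration with $t_k\le5T_j$ and $h_k\le\min\{3H_j,r_j/(4\sqrt p)\}$, the average is within $r_j/2$ of $\mathcal L_j$ and has $x_2+4.5\in[r_j,2r_j]$.

Statement $(\mathrm A_0)$ holds at $k=0$ for every admissible initial state. Assume $(\mathrm A_j)$ and put $T=T_{j+1}\ge10T_j$. From this iteration on, the agents are within $r_j/4$ of their average. Let $x^\perp$ denote the displacement from $\mathcal L_j$. In this step, implied constants may depend on the stages up to $j$, but not on $T$.

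Consider the cylinder $\|x^\perp\|\le r_j$, $-4.5+r_j/2\le x_2\le z_j$, together with its continuation $\|x^\perp\|\le r_{j+1}$, $z_j\le x_2\le z_j+2r_{j+1}$. On this set,

$$\Phi=\tilde V(x_2)+\tfrac12\tilde\lambda(x_2)\|x^\perp\|^2,\tag{18}$$

where $\tilde V'\le-1/T$, with equality on $[-3.5,-2]$. The function $\tilde\lambda$ is nonnegative and nonincreasing, and it equals $\lambda_j=100\kappa H_j/r_j$ for $x_2\le-2$. We have $\alpha_k\lambda_j\le1$, by the choice of $\kappa$ for $j=0$ and by the smallness of $H_j/r_j$ otherwise.

Since $v_2=0$, the coordinate $x_2$ increases at a rate of at least $1/T$ while the agents are in this set. The rate is exactly $1/T$ for $x_2\in[-3.4,-2.1]$. As long as $x_2\le-2.1$, (10) gives

$$\|x^\perp[k+1]\|\le(1-\alpha_k\lambda_j)\|x^\perp[k]\|+3\kappa\alpha_kh_k.\tag{19}$$

Because $3\kappa h_k/\lambda_j<r_j/2$, the bound $\|x^\perp\|\le r_j/2$ persists. Crossing $[-3.4,-2.1]$ takes a time of at least $1.2T$, so (19) holds up to $k'=\min I(T)$. Applying it from time $T/2$ onwards yields

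$$\|x^\perp[k']\|\le r_je^{-\lambda_jT/3}+O(H_{j+1})=O(H_{j+1}).$$

We claim that this bound persists while $\tilde\lambda$ fades to zero. By (18), the normal part of $g[k]$ is $\bar\lambda_k\tilde x[k]$, where $0\le\bar\lambda_k\le\lambda_j$ and $\tilde x[k]$ is a convex combination of the two agents' displacements. Thus $\|\tilde x[k]-x^\perp[k]\|_\infty\le h_k$.

Let $Y$ be one of the forms $x_1^\perp-\mu x_3^\perp$ and $x_a^\perp$, $a\ge4$. These vanish on $v$, so

$$|Y[k+1]|\le(1-\alpha_k\bar\lambda_k)|Y[k]|+2\alpha_k\bar\lambda_kh_k,$$

and $Y$ remains $O(H_{j+1})$. Also, $g_3[k]x_3^\perp[k]\ge0$ whenever $|x_3^\perp[k]|\ge3H_{j+1}$. Applying Lemma 2 to each excursion beyond this level, with the one-step bound of Lemma 1(a), gives $x_3^\perp=O(H_{j+1})$. Hence $x^\perp=O(H_{j+1})=o(r_{j+1})$, as claimed.

The agents therefore remain in the domain of (18) until $x_2$ first enters $[z_j+r_{j+1},z_j+2r_{j+1}]$. This happens at a time between $T$ and $5T_j+3.1T+A\le4T$. Lemma 4 now gives $(\mathrm A_{j+1})$.

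*Step 4: Good times.* If $\delta_h<\delta_\alpha$, Lemma 1(c) makes all $T_j$, $j\ge1$, good for every admissible run. Step 3 then applies to a whole neighborhood of initial states.

If $\delta_h=\delta_\alpha$, fix $w_1[0]=w_2[0]=x^\circ$. Suppose inductively that $T_1,\dots,T_j$ are good whether the later terms of (17) are chosen as in Step 2 or omitted. Consider the *reference run*, obtained by omitting $\chi_j$ and all terms with index greater than $j$. It is admissible and satisfies $(\mathrm A_j)$. By (19), and because now $\tilde V'=0$ on $[-3.5,-2]$, it stays forever in the $j$-th channel with $x_2\le-2.1$. Choose $T_{j+1}$ by applying Lemma 1(d) to this run, as large as Step 2 requires.

For any subsequent choices, Step 1 shows that the actual run equals the reference run until an agent enters the $j$-th channel. From then until $\min I(T_{j+1})$, the agents of both runs are in a region where $\partial_a\Phi=\lambda_jx_a^\perp$ for all $a\ne2$. The proof of this fact in Step 3 does not use the goodness of $T_{j+1}$. The encoder acts elementwise, and $\psi$ does not depend on $x_2$ there. The two runs therefore agree in every coordinate except the second. In particular, they have the same phase at $\min I(T_{j+1})$, so $T_{j+1}$ is good.

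*Step 5: Limit points.* The agents stay in $\bigcup_j\mathcal T_j$, and Lemma 1(a) gives the rest of (a). In every channel, $x_2$ sweeps $[-4,-3.5]$ in steps of at most $h_k$, within $O(\rho_j)$ of the second coordinate axis. Every point of the segment from $-4\mathbf e_2$ to $-3.5\mathbf e_2$ is thus a limit point of $x[k]$.

Each $\phi_j$ and $\chi_j$ vanishes near $\mathcal W$, and (17) converges in $C^1$. Hence $F=2\gamma\Psi$ and $\nabla F=2\gamma\nabla\Psi$ on this segment. Since $\Psi$ falls from $1$ to $0$ along it, (b) follows. □

**Remark 2:** By Remark 1, the same costs, gain, and step-sizes give $\nabla F(x[k])\to0$ under exact communication. The failure is therefore caused by quantization alone. Increasing $K$ does not remove it, because the run never uses a symbol outside $\{-1,0,1\}$.

## 4. Numerical Example

We evaluate the thresholds by hand for the step-size exponent $\delta_\alpha=0.55$ of the experiment in [4]. The square-summability assumption of [4] requires $\delta_h>0.5$, whereas the exact threshold is $(1-\delta_\alpha)/2=0.225$.

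Table 1 lists the consequences of Theorems 1 and 2. For $p\ge4$, the costs of Theorem 2 have bounded third derivatives, so they satisfy the Hessian condition of [4]. For $p=3$, their Hessians can be made Hölder continuous with any prescribed exponent below one.

**Table 1** Whether $\nabla F(x[k])\to0$ for all bounded unsaturated runs under Assumptions 1–3 with $\delta_\alpha=0.55$.

| Zoom-in exponent | Regularity | $p\le2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|---|
| $0.225<\delta_h\le0.55$ | Lipschitz gradients | yes | yes | yes |
| $0<\delta_h\le0.225$ | Lipschitz gradients | yes | no | no |
| $0<\delta_h\le0.225$ | Lipschitz Hessians | yes | yes | no |

## 5. Conclusions

For power-law parameters with $0<\delta_h\le\delta_\alpha<1$, we determined the worst-case limits of the gradient guarantee for the quantized algorithm of [4]. Bounded unsaturated runs have only critical limit points if $\delta_\alpha+2\delta_h>1$ or if the cost is of class $C^{p-1,1}$. For $p\ge3$, the guarantee fails when both thresholds are missed, including the boundary case $\delta_\alpha+2\delta_h=1$ and every Hölder exponent below one.

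Our examples use two agents and a small gain, and their costs depend on the parameters of the algorithm. It remains open whether the same failure occurs on every connected graph with at least two agents and for every gain, and whether it occurs on an open set of initial states when $\delta_h=\delta_\alpha$.
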